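# The Price of Super-Approximating Automata by k-Occurrence Regular Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schema inference algorithms for XML often learn an automaton and then translate it into a regular expression in which every symbol occurs at most $k$ times (a $k$-ORE). When no equivalent $k$-ORE exists, they settle for one that accepts additional words. We ask how many additional words are unavoidable, measuring a language by its growth rate. We answer this in the worst case over single occurrence automata with $n$ symbols and a fixed bound $d\ge2$ on in- and out-degrees. Such automata have growth rate at most $d$. For deterministic $k$-OREs, the best achievable growth rate is $\Theta(1+n/\log k)$ for all $k\ge2$. For arbitrary $k$-OREs, it is $n^{(1+o(1))\log d/(2\log k)}$ when $k\to\infty$ and $k=n^{o(1)}$, and it is $d^{\,1+\Theta(1/(2^t-1))}$ when $2\le k=n^t\le n^{\sqrt{\log n}}$. Without any bound on $k$, every single occurrence automaton has, for each $\epsilon>0$, a deterministic super-approximation that raises the growth rate by at most $1+\epsilon$. The constant $1$ is optimal.

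## 1. Introduction

A DTD or an XML Schema Definition describes the children of an element by a regular expression, and both standards require this expression to be deterministic. Expressions in real schemas also tend to repeat each symbol only a few times. Bex, Gelade, Neven, and Vansummeren [2010a] therefore proposed to infer deterministic $k$-OREs. Their algorithm learns automata from a sample, translates them into $k$-OREs, and ranks the resulting candidates. The ranking that works best in their experiments prefers the candidate that accepts the fewest words up to a given length.

As they point out, the translation cannot always be exact, because some automata have only exponentially large equivalent expressions. It then returns a *super-approximation*: an expression that accepts the words of the automaton and possibly others.

This raises the question of how good the best super-approximation is when judged by the size of its language. Lower bounds for exact translation do not answer it, since they show only that some word must be added. They leave open whether a few occurrences per symbol already give a very close fit, and whether determinism makes any difference. The present article determines the worst-case trade-off for single occurrence automata of bounded degree.

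### 1.1 Problem setting

Regular expressions are built from $\emptyset$, $\varepsilon$, and symbols using concatenation, disjunction $r+s$, option $r?$, and iteration $r^+$. We write $r^*$ for $(r^+)?$. Inside an expression, a set of symbols stands for the disjunction of its members.

**Definition 1.1.** A *position* of an expression is an occurrence of a symbol in it. A *$k$-ORE* has at most $k$ positions for each symbol. Let $\overline r$ be $r$ with all positions regarded as distinct symbols. Then $r$ is *deterministic* if $\mathcal L(\overline r)$ contains no two words $upv$ and $uqv'$ in which $p$ and $q$ are different positions of the same symbol.

**Definition 1.2.** A *single occurrence automaton* (SOA) $G$ is a directed graph on a non-empty set of symbols, some of which are *initial* and some *final*. It accepts the walks from an initial to a final symbol, read as words, and possibly the empty word. Every symbol must occur in an accepted word. The SOA has *degree at most $d$* if every symbol has at most $d$ successors and at most $d$ predecessors. The numbers of initial and final symbols are unrestricted.

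SOAs are the simplest of the automata considered by Bex et al., and they are always deterministic. To compare languages without fixing a cut-off length, we use the asymptotic form of the word count.

**Definition 1.3.** The *growth rate* of a non-empty language $L$ is
$$\gamma(L)=\limsup_{m\to\infty}|L^{\le m}|^{1/m},$$
where $L^{\le m}$ is the set of words in $L$ of length at most $m$. Its logarithm is the *entropy* of $L$. We write $\gamma(r)$ and $\gamma(G)$ for the growth rates of $\mathcal L(r)$ and $\mathcal L(G)$.

Intuitively, the growth rate is the number of choices that a language offers per symbol. A SOA of degree at most $d$ has growth rate at most $d$, whereas the trivial super-approximation $\Sigma^*$ over its $n$ symbols has growth rate $n$.

For example, the prefixes of $ababab\cdots$ form the language of a SOA with growth rate $1$. The deterministic super-approximation $(ab?)^*$ has growth rate $(1+\sqrt5)/2$.

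**Definition 1.4.** Let $\Gamma_d(n,k)$ be the least number $g$ such that every SOA with at most $n$ symbols and degree at most $d$ has a $k$-ORE super-approximation of growth rate at most $g$. Define $\Gamma^{\det}_d(n,k)$ in the same way for deterministic $k$-OREs.

Logarithms are in base $2$ unless another base is shown. In asymptotic statements, $d\ge2$ is fixed and $n$ is sufficiently large. Hidden constants may depend on $d$, but not on $n$ or $k$.

### 1.2 Outline and Contributions

Section 2 discusses related work. Section 3 collects facts about expressions and introduces the automata used in the lower bounds.

Section 4 treats deterministic expressions. We prove that, for all $k\ge2$,
$$\Gamma^{\det}_d(n,k)=\Theta\!\left(1+\frac{n}{\log k}\right).$$
For fixed $k$, no translation algorithm can therefore beat $\Sigma^*$ by more than a constant factor in worst-case growth rate. Reaching a bounded growth rate takes $2^{\Theta(n)}$ occurrences. Even an unlimited number of occurrences does not remove the loss: in the worst case over all SOAs, the price of determinism is exactly one additional choice per symbol.

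Section 5 shows that arbitrary expressions behave very differently. If $k\to\infty$ and $k=n^{o(1)}$, then
$$\Gamma_d(n,k)=n^{(1+o(1))\frac{\log d}{2\log k}}.$$
Thus $\log k$ now divides the exponent of the growth rate. Moreover, for $2\le k=n^t\le n^{\sqrt{\log n}}$,
$$\Gamma_d(n,k)=d^{\,1+\Theta(1/(2^t-1))}.$$
With $k=\sqrt n$, for instance, arbitrary expressions always achieve a bounded growth rate, while deterministic ones may need $\Omega(n/\log n)$. The lower bounds in this section apply to ambiguous expressions with any nesting of iterations.

## 2. Related Work

**Exact translation.** Ehrenfeucht and Zeiger [1976] proved that translating automata into equivalent expressions can require exponential size. Gelade and Neven [2008] and Gruber and Holzer [2008] obtained such bounds over fixed alphabets. Section 4.2 borrows the study of minimal iterated subexpressions from the first of these papers, and the use of separators and expanders from the last.

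For finite languages, the blow-up is $n^{\Theta(\log n)}$ [Ellul et al. 2005; Gruber and Johannsen 2008]. The work closest to Section 5.3 is that of Cseresnyes and Seiwert [2021], who adapt log-product decompositions of arithmetic formulas [Hrubeš and Yehudayoff 2011] to expressions for words of one length. Their method requires the expression to accept nothing outside the target language. We use a similar supply of logarithmically many cut points, but have to count the words that fall outside.

**Deterministic approximation.** Brüggemann-Klein and Wood [1998] characterized the languages of deterministic expressions. Their characterization forces the accepting states of a strongly connected component to share transitions, and this effect underlies our deterministic lower bounds. Ahonen [1996] enlarges an automaton until it meets the characterization. Bex et al. [2009] show that a regular language without a deterministic expression has no inclusion-minimal deterministic super-approximation, and they evaluate heuristics experimentally. Losemann et al. [2016] prove exponential blow-ups for exact translation into deterministic expressions.

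**Schema inference.** Bex et al. [2010b] translate SOAs into $1$-ORE super-approximations, and Freydenberger and Kötzing [2015] compute inclusion-minimal ones. Bordais and Neider [2025] study the complexity of minimizing word counts when learning automata from positive examples. We know of no earlier trade-off between the number of occurrences in a super-approximating expression and its growth rate.

## 3. Basic results

Call an expression *reduced* if it contains neither $\emptyset$ nor $\varepsilon$ and never applies more than two unary operators in a row. The usual simplification rules turn any expression that accepts a non-empty word into an equivalent reduced one. They add no positions and preserve determinism.

In lower bounds, we first replace all symbols foreign to the automaton by $\emptyset$ and then reduce. We may thus assume that a $k$-ORE super-approximation of a SOA with $n$ symbols is reduced, has at most $kn$ positions, and has at most $6kn$ nodes in its syntax tree. For every subexpression $s$ of a reduced expression $r$, there are words $u,v$ with $u\mathcal L(s)v\subseteq\mathcal L(r)$.

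We recall the Glushkov construction for expressions without $\emptyset$ and $\varepsilon$ [Brüggemann-Klein and Wood 1998]. Let $\mathrm{first}(s)$ and $\mathrm{last}(s)$ be the sets of positions that can begin and end a word of $\overline s$. The operators create edges between positions as follows:

- a concatenation $s_1s_2$ creates all edges from $\mathrm{last}(s_1)$ to $\mathrm{first}(s_2)$;
- an iteration $s^+$ creates all edges from $\mathrm{last}(s)$ to $\mathrm{first}(s)$.

If there is an edge from $p$ to $q$, then $q$ *follows* $p$. The non-empty words of $\mathcal L(s)$ are spelled by the paths from $\mathrm{first}(s)$ to $\mathrm{last}(s)$ along edges created by operators of $s$. An expression is deterministic exactly when its first positions have distinct symbols and the followers of each position have distinct symbols.

A set of vertices in a directed graph is *cyclic* if it induces a strongly connected graph with at least one edge.

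**Lemma 3.1.** *Let $s$ be a subexpression of a reduced expression.*

1. *A position of $s$ that is first (last) in a subexpression containing $s$ is first (last) in $s$.*
2. *If the head of an edge is a non-first position of $s$, or its tail is a non-last position of $s$, then the edge is created by an operator of $s$. In particular, both its ends lie in $s$.*
3. *A cyclic set whose edges are all created by operators of $s$ lies within one iterated subexpression of $s$.*

*Proof.* Item (1) follows by induction on the containing subexpression.

For (2), the head of an edge is first in an operand of the operator that creates it. If this operator does not belong to $s$, then the operand contains $s$, and the head is first in $s$ by (1). The argument for the tail is symmetric.

For (3), partition the positions of $s$ into intervals: one for each maximal iterated subexpression, and a singleton for each remaining position. An edge created in $s$ either stays within one of these iterated subexpressions or leads to an interval further right. A cyclic set can only use edges of the first kind. ∎

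**Lemma 3.2.** *Let $\lambda\ge1$. Suppose that the positions of $r$ have positive weights such that the followers of each position $p$ have total weight at most $\lambda$ times the weight of $p$. Then $\gamma(r)\le\lambda$.*

*Proof.* Sum the weight of the last position over all paths with $m$ positions. This sum grows by a factor of at most $\lambda$ when $m$ increases by one. Hence there are $O(\lambda^m)$ such paths. ∎

Our hard automata describe non-backtracking walks in expanders. We rely on two published results.

- For $d\ge2$, $\delta>0$, and every sufficiently large even number of vertices, there is a simple $(d+1)$-regular graph in which all adjacency eigenvalues but the largest have absolute value at most $2\sqrt d+\delta$ [Friedman 2008; Bordenave 2020, Theorem 1].
- Let $B$ be the non-backtracking matrix of a connected non-bipartite $(d+1)$-regular graph. It is indexed by directed edges, with a $1$ from $(u,v)$ to $(v,w)$ whenever $w\ne u$. Then $B$ is unitarily similar to a block diagonal matrix with one entry $d$, entries $\pm1$, and one upper triangular $2\times2$ block for each adjacency eigenvalue $\lambda\neq d+1$. The diagonal entries of this block are the roots of $y^2-\lambda y+d$, and its off-diagonal entry has modulus less than $2d$ [Lubetzky and Peres 2016, Proposition 3.1].

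**Lemma 3.3.** *Fix $d\ge2$ and $\mu$ with $d^{-1/2}<\mu<1$. There is a constant $\alpha\ge1$ such that, for every sufficiently large multiple $n$ of $2(d+1)$, some SOA $G_n$ with $n$ symbols has the following properties. Every symbol is initial and final, and has exactly $d$ successors and $d$ predecessors. Moreover, if $W_1\cdots W_M$ is a uniformly random walk with $M$ symbols, then*
$$\left|\Pr[W_i\in A,\ W_{i+\ell}\in A']-\frac{|A||A'|}{n^2}\right|\le\alpha\mu^\ell\,\frac{\sqrt{|A||A'|}}{n}\tag{1}$$
*for all sets of symbols $A,A'$ and all $1\le i<i+\ell\le M$.*

*Proof.* Fix $\rho$ with $\sqrt d<\rho<\mu d$. Choose $\delta$ so small that $2\sqrt d+\delta<d+1$ and that the roots of $y^2-\lambda y+d$ have modulus at most $\rho$ for all real $\lambda$ with $|\lambda|\le2\sqrt d+\delta$.

Take a graph on $n/(d+1)$ vertices as in the first result. It is connected and non-bipartite. Let $G_n$ have its non-backtracking matrix $B$ as adjacency matrix. The eigenvalue $d$ of $B$ is simple and belongs to the constant vector. Let $\Pi$ be the orthogonal projection onto this vector. The second result gives
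$$\|B^\ell-d^\ell\Pi\|\le\rho^\ell+2d\ell\rho^{\ell-1}\le\alpha(\mu d)^\ell$$
for a constant $\alpha$. Since the probability in (1) equals $\mathbf 1_A^{\mathsf T}B^\ell\mathbf 1_{A'}/(nd^\ell)$, the claim follows. ∎

In statements about $G_n$, constants may also depend on $\mu$. Both $\Gamma_d$ and $\Gamma^{\det}_d$ are non-decreasing in $n$, and rounding $n$ down to a multiple of $2(d+1)$ does not affect any of our asymptotic estimates.

## 4. Deterministic Super-Approximations

### 4.1 Translating SOAs into deterministic k-OREs

The translation groups symbols into blocks and nests one iteration per block. A word may then jump back to any enclosing block. This permits many jumps, but those to distant blocks contribute little to the growth rate, because it takes many steps to descend again.

**Proposition 4.1.** *Let $k\ge2$. Every SOA with $n$ symbols and degree at most $d$ has a deterministic $k$-ORE super-approximation $r$ with*
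$$\gamma(r)\le2(d+1)\left\lceil\frac{n\log(2d^2)}{\log k}\right\rceil.$$

*Proof.* Let $\sigma=\lceil n\log(2d^2)/\log k\rceil$. We build a forest whose nodes, called *blocks*, are labeled by non-empty sets of at most $\sigma$ symbols. The roots partition the alphabet into $\lceil n/\sigma\rceil$ blocks.

Given a block $F$, let $Z$ consist of those successors of its symbols that occur neither in $F$ nor in an ancestor of $F$. The children of $F$ partition $Z$ as evenly as possible into $\lceil|Z|/\sigma\rceil$ blocks. There are at most $d$ children. If there are at least two, then each has at least $\sigma/2$ symbols.

The blocks on a branch are disjoint. Hence the forest is finite, and a branch contains at most $2n/\sigma$ nodes with more than one child. The number of leaves is therefore at most
$$\lceil n/\sigma\rceil\,d^{2n/\sigma}\le(2d^2)^{n/\sigma}\le k.$$

For a block $F$ with children $F_1,\dots,F_q$, put
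$$e(F)=\bigl(F\cdot(e(F_1)+\dots+e(F_q))?\bigr)^+,$$
omitting the second factor if $q=0$. Let $r$ be the disjunction of $e(F)$ over all roots $F$, made optional. A symbol occurs at most once on each branch, so $r$ is a $k$-ORE.

The first positions of $e(F)$ are those of $F$, and all its positions are last. A position in $F$ is thus followed exactly by the positions in $F$, in the ancestors of $F$, and in the children of $F$. These have distinct symbols, and they include every successor of a symbol of $F$. The first positions of $r$ contain each symbol exactly once. Hence $r$ is deterministic and accepts every walk.

Give a position at depth $i$ in the forest weight $2^i$. Its followers in the children weigh at most $d\sigma2^{i+1}$ in total. Its other followers weigh at most $\sigma(1+2+\dots+2^i)<\sigma2^{i+1}$. Lemma 3.2 gives $\gamma(r)\le2(d+1)\sigma$. ∎

### 4.2 A matching lower bound

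Let $r$ be a reduced deterministic super-approximation of a SOA $G$. Call a position *reached* if the run of $r$ on some non-empty prefix of a word of $\mathcal L(G)$ ends in it. If $p$ is reached and $b$ is a successor in $G$ of the symbol of $p$, then $p$ has a unique follower with symbol $b$. This follower, denoted $pb$, is again reached.

Let $K$ be a cyclic set of symbols. A *carrier* of $K$ is a non-empty set $C$ of reached positions with symbols in $K$, such that $pb\in C$ whenever $p\in C$ and $b\in K$ is a successor of the symbol of $p$. We use three observations.

- The reached positions with symbols in $K$ form a carrier of $K$.
- Every carrier of $K$ contains a position for each symbol of $K$.
- An inclusion-minimal carrier is cyclic, because the positions obtained from any one of its members by one or more steps $p\mapsto pb$ within $K$ again form a carrier.

**Definition 4.2.** For a SOA $G$ with $n$ symbols, $\mathrm{sep}(G)$ is the least number of symbols whose removal leaves no cyclic set of more than $n/2$ symbols.

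The following bound applies to individual automata and needs no assumption on their degree.

**Proposition 4.3.** *Suppose that from every symbol of a SOA $G$, a final symbol can be reached in at most $D$ steps. Then every deterministic $k$-ORE super-approximation $r$ of $G$ satisfies*
$$\gamma(r)^{D+1}\ge\frac{\mathrm{sep}(G)}{\lceil\log(2k)\rceil}.$$

*Proof.* We first establish two claims.

*Claim 1. For every subexpression $s^+$, at most $\gamma(r)^{D+1}$ positions of $\mathrm{first}(s)$ are reached.*

Let $p$ be such a position. A prefix that reaches $p$ extends to a word of $\mathcal L(G)$ by at most $D$ symbols. By determinism, the accepting run on this word passes through $p$. So there is a path of at most $D$ edges from $p$ to $\mathrm{last}(r)$.

By Lemma 3.1(2), this path uses edges created in $s$ until it meets $\mathrm{last}(s)$. By Lemma 3.1(1), it does meet $\mathrm{last}(s)$. Hence $\mathcal L(s)$ contains a word of length at most $D+1$ that begins with the symbol of $p$.

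The positions of $\mathrm{first}(s)$ have distinct symbols, since they all follow a common position. If $x$ of them are reached, then concatenating $m$ of the words just found gives $x^m$ different words of $\mathcal L(s^+)$, each of length at most $m(D+1)$. Thus $\gamma(r)\ge x^{1/(D+1)}$.

*Claim 2. For every cyclic set $C$ of positions, there is a subexpression $s^+$ such that every cyclic subset of $C\setminus\mathrm{first}(s)$ has at most $|C|/2$ elements.*

By Lemma 3.1(3), some iterated subexpression contains $C$. Let $s^+$ be minimal among the iterated subexpressions that contain more than half of $C$, and let $C'\subseteq C\setminus\mathrm{first}(s)$ be cyclic. If $C'$ is disjoint from $s$, we are done.

Otherwise, Lemma 3.1(2) and strong connectivity show that $C'$ lies in $s$ and that its edges are created in $s$. By Lemma 3.1(3), it lies in an iterated subexpression of $s$. The minimality of $s^+$ gives $|C'|\le|C|/2$.

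We now remove symbols from $G$ in rounds $i=0,1,\dots$, for as long as a cyclic set of more than $n/2$ symbols remains. In round $i$, let $K_i$ be the strongly connected component that contains this set. There is only one component that large, so $K_i\subseteq K_{i-1}$ for $i>0$.

Choose a minimal carrier $C_i$ of $K_i$. For $i>0$, we choose it inside $C_{i-1}$. This is possible because the positions of $C_{i-1}$ with symbols in $K_i$ form a carrier of $K_i$. Apply Claim 2 to $C_i$ to obtain $s_i^+$, and remove the symbols of $C_i\cap\mathrm{first}(s_i)$. By Claim 1, the round removes at most $\gamma(r)^{D+1}$ symbols.

If there is a next round, then $C_{i+1}$ is a cyclic subset of $C_i\setminus\mathrm{first}(s_i)$, so it has at most half the size of $C_i$. Every round $i$ thus satisfies
$$n/2<|K_i|\le|C_i|\le kn/2^i.$$
There are therefore at most $\lceil\log(2k)\rceil$ rounds. Together they remove at least $\mathrm{sep}(G)$ symbols. ∎

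**Theorem 4.4.** *Fix $d\ge2$. For all sufficiently large $n$ and all $k\ge2$,*
$$\Gamma^{\det}_d(n,k)=\Theta(1+n/\log k).$$

*Proof.* The upper bound is Proposition 4.1. Since growth rates are at least $1$, it suffices to show that $\mathrm{sep}(G_n)=\Omega(n)$ and to apply Proposition 4.3 with $D=0$.

Suppose that removing a set $R$ of at most $n/4$ symbols leaves only components of size at most $n/2$. Order these components topologically. Let $A$ be the shortest initial union of components that has at least $n/8$ symbols, and let $A'$ be the union of the others. Then $|A|\le5n/8$, so $|A'|\ge n/8$. Every walk from $A'$ to $A$ meets $R$.

Choose a constant $\ell$ with $\alpha\mu^\ell\le1/128$. By (1), a random walk with $\ell+1$ symbols leads from $A'$ to $A$ with probability at least $1/128$. It meets $R$ with probability at most $(\ell+1)|R|/n$. Hence $|R|=\Omega(n)$. ∎

### 4.3 Unlimited occurrences

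Without a bound on $k$, an arbitrary expression can define $\mathcal L(G)$ exactly. For deterministic expressions a loss remains, and we can determine its worst-case value.

**Theorem 4.5.** *Let $0<\epsilon<1$.*

1. *Every SOA $G$ has a deterministic super-approximation $r$ with $\gamma(r)\le\gamma(G)+1+\epsilon$.*
2. *For every integer $d\ge1$, there is a SOA of degree $d$ and growth rate $d$ that is equivalent to a $2$-ORE, and all of whose deterministic super-approximations have growth rate at least $d+1-\epsilon$.*

*Proof.* (1) Let $G$ have $n$ symbols, and write $\mathrm{Succ}(a)$ for the set of successors of $a$. Fix $\lambda>\gamma(G)$. Let $f(a)$ be the sum of $\lambda^{-m}$ over all walks from $a$, where $m\ge0$ is the number of edges of the walk. The sum converges, because every walk extends to an accepted word by adding at most $2n$ symbols. Splitting off the first edge gives
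$$\sum_{b\in\mathrm{Succ}(a)}f(b)\le\lambda f(a).$$

List the symbols as $v_1,\dots,v_n$ in non-decreasing order of $f$, and put $B_i=\{v_1,\dots,v_i\}$. Fix an integer $h\ge1$. For $a\notin B_{i-1}$, we define an expression $X_i(a)$ that handles the walks from $a$ avoiding $B_{i-1}$. It restarts at every occurrence of $v_i$, and it unfolds $G$ for $h$ steps before passing to the next level:
$$\begin{aligned}
X_i(v_i)&=T_i^h(v_i)^+,\\
X_i(a)&=T_i^h(a)\cdot T_i^h(v_i)^*&&(a\notin B_i),\\
T_i^j(a)&=a\cdot\Bigl(\sum_{b\in\mathrm{Succ}(a)\setminus B_i}T_i^{j-1}(b)\Bigr)?&&(a\notin B_{i-1},\ 1\le j\le h),\\
T_i^0(a)&=X_{i+1}(a)&&(a\notin B_i).
\end{aligned}$$
A factor with an empty sum is omitted, so the recursion ends at level $n$. Let $r=(\sum_aX_1(a))?$.

Each $X_i(a)$ and $T_i^j(a)$ has a single first position, whose symbol is $a$, and all its positions are last. For $j\ge1$, assign *depth* $ih-j$ to the leading position $p$ of a copy of $T_i^j(a)$. The followers of $p$ are exactly:

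- one position of the next depth for each symbol of $\mathrm{Succ}(a)\setminus B_i$; and
- for each $i'\le i$, one position with symbol $v_{i'}$ and depth $(i'-1)h$, contributed by the enclosing expression $X_{i'}$.

Their symbols are distinct and include $\mathrm{Succ}(a)$. Thus $r$ is deterministic and accepts every walk.

Fix $\theta>1$, and give a position with symbol $a$ and depth $m$ weight $f(a)\theta^m$. The first group of followers weighs at most $\lambda\theta$ times as much as $p$. For the second group, we have $f(v_{i'})\le f(a)$, and $p$ has depth at least $(i-1)h$. This group therefore weighs at most $1+\theta^{-h}+\theta^{-2h}+\cdots$ times as much as $p$. By Lemma 3.2,
$$\gamma(r)\le\lambda\theta+\frac1{1-\theta^{-h}}.$$
It remains to take $\lambda$ close to $\gamma(G)$, then $\theta$ close to $1$, and then $h$ large.

(2) Let $m\ge2$, and let $A_1,\dots,A_m$ be disjoint sets of $d$ symbols each. Let $G$ have all edges from $A_i$ to $A_{i+1}$ and from $A_m$ to $A_1$. The symbols of $A_1$ are initial, and all symbols are final. Including the empty word, its language is defined by the $2$-ORE
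$$(A_1\cdots A_m)^*\,\bigl(A_1(A_2\cdots(A_{m-1})?\cdots)?\bigr)?$$
and has growth rate $d$.

Let $r$ be a reduced deterministic super-approximation, and let $C$ be a minimal carrier of the whole alphabet. Let $s^+$ be a minimal iterated subexpression containing $C$. If $C$ avoided $\mathrm{first}(s)$, then Lemma 3.1(2) and (3) would place it in a smaller iterated subexpression. So there is a position $p\in C\cap\mathrm{first}(s)$.

All symbols are final, so every position of $C$ is last in $r$, and hence in $s$. It follows that $p$ follows every position of $C$.

Let $a$ be the symbol of $p$, and let $Q$ be the set of walks that start with $a$ and have at most $m$ symbols. Every word of $Q^+$ is spelled by a path in $C$ that starts at $p$. Hence $uQ^+\subseteq\mathcal L(r)$ for some word $u$.

The symbol $a$ occurs only at the start of a word of $Q$, so factorizations over $Q$ are unique. The length generating series of $Q^+$ is therefore $\sum_{i\ge1}q(x)^i$, where
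$$q(x)=\sum_{j=1}^md^{j-1}x^j.$$
At $x=1/(d+1-\epsilon)$, we have $q(x)\to1/(1-\epsilon)>1$ as $m\to\infty$. For large $m$, the series thus diverges at $x$, and so $\gamma(r)\ge d+1-\epsilon$. ∎

For $d=1$ and $m=2$, the same argument gives $q(x)=x+x^2$. The deterministic expression $(ab?)^*$ of Section 1.1 therefore has optimal growth rate.

## 5. Arbitrary Super-Approximations

### 5.1 Translating SOAs into k-OREs

Without determinism, we can cut a walk into segments of a fixed length and check each segment separately. This is the usual block approximation of symbolic dynamics [Lind and Marcus 1995]. The second construction below combines it with the standard doubling of path lengths [Ehrenfeucht and Zeiger 1976; Cseresnyes and Seiwert 2021].

**Proposition 5.1.** *Let $d,n\ge2$.*

1. *For every integer $j\ge1$, $\ \Gamma_d(n,5d^j)\le d\,n^{1/(2j)}$.*
2. *For every integer $i$ with $0\le i\le\log n-1$, $\ \Gamma_d(n,n^{i+5})\le d^{\,1+2^{-i}}$.*

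*Proof.* Let $G$ be a SOA over $\Sigma$ with at most $n$ symbols and degree at most $d$. Suppose that $s$ defines a set of walks with exactly $\ell$ symbols, and that this set includes all such walks that can be prolonged. Then
$$r=s^*\cdot\underbrace{\Sigma?\cdots\Sigma?}_{\ell}$$
accepts every walk. Since $\mathcal L(s)$ has at most $nd^{\ell-1}$ words, $\gamma(r)\le d\,n^{1/\ell}$. We give two choices of $s$, in which empty sums denote $\emptyset$.

(1) Let $\ell=2j$. Put $I_1(a)=O_1(a)=a$ and
$$I_{m+1}(a)=\Bigl(\sum_{b\to a}I_m(b)\Bigr)\cdot a,\qquad O_{m+1}(a)=a\cdot\sum_{a\to b}O_m(b),$$
where the sums range over edges of $G$. Take $s=\sum_{a\to b}I_j(a)\,O_j(b)$.

The occurrences of a symbol $c$ in the $O$-parts correspond to walks with between $1$ and $j$ edges that end in $c$. There are at most $2d^j$ of these, and the same bound holds for the $I$-parts. So $c$ occurs at most $4d^j+2j\le5d^j$ times in $r$.

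(2) Let $R_m(a,b)$ define the walks with $m$ symbols that start with $a$ and end in a predecessor of $b$. For $m_0=\lceil\log_dn\rceil$, we list these walks explicitly, using at most $m_0d^{m_0-1}\le n^2$ positions. The rule
$$R_{2m}(a,b)=\sum_cR_m(a,c)\,R_m(c,b)$$
multiplies the number of positions by at most $2n$.

Take $\ell=2^im_0$ and $s=\sum_{a,b}R_\ell(a,b)$. A symbol then occurs at most $n^4(2n)^i+\ell\le n^{i+5}$ times in $r$, and $n^{1/\ell}\le d^{2^{-i}}$. ∎

### 5.2 A lower bound for few occurrences

Both lower bounds produce many words by splicing accepting runs. We use the following variant of the automaton of Thompson [1968] for a reduced expression.

Every node of the syntax tree owns an entry state and an exit state, and a concatenation also owns a middle state. A leaf reads its symbol on a transition from its entry to its exit. All other transitions read nothing:

- A concatenation routes its entry through its left child to its middle state, and from there through its right child to its exit.
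- Every other operator routes its entry through any one of its children to its exit.
- An option also connects its own entry to its own exit.
- An iteration also connects the exit of its child to the entry of that child.

A run visits a state *at time $z$* if it is in that state at some moment when exactly $z$ symbols have been read. Every transition joins states of equal or adjacent nodes. Hence the nodes visited during an interval of times form a connected part of the syntax tree.

For small $k$, the idea is to remove a few nodes so that the tree falls into small components. A random walk in $G_n$ cannot stay within one component for long, so its run keeps returning to the removed nodes. These own too few states to remember the last symbol read.

**Proposition 5.2.** *Fix $d,\mu,\alpha$ as in Lemma 3.3. For $k\ge2$, let $\ell$ be the least positive integer with $12\alpha k\ell^2\mu^\ell\le1$. There is a constant $\beta$ such that, if $k^\beta\le n$, every $k$-ORE super-approximation $r$ of $G_n$ satisfies*
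$$\log\gamma(r)\ge\Bigl(1-\frac1{2\ell}\Bigr)\frac{\log n-\beta\log k}{\ell}.$$

Note that $\ell=O(\log k)$, and that $\ell\sim\log k/\log(1/\mu)$ as $k\to\infty$.

*Proof.* Put
$$\eta=\frac1{12\ell^2},\qquad S=\frac{\eta n}{k},\qquad h=\frac{18k^2}{\eta},\qquad\theta=\frac{\eta n}{h^2\ell}.$$
Since $\ell=O(\log k)$, a suitable constant $\beta$ gives $S\ge\theta\ge n/k^\beta\ge1$.

**Hubs.** While the syntax tree has more than $S$ nodes, mark a lowest node whose subtree has more than $S$ nodes, and detach that subtree. This marks at most $6kn/S$ nodes. Call their states *hubs*. There are at most $h$ hubs.

The unmarked nodes of the original tree form components of at most $S$ nodes each. For a component $K$, let $A_K$ be the set of symbols occurring in it. Then $|A_K|\le S$ and $\sum_K|A_K|\le kn$.

For hubs $x,y$ and $1\le m\le\ell$, let $L(x,y,m)$ be the set of words of length $m$ that lead from $x$ to $y$. Call a symbol *exceptional* if it begins a word in one of these sets that has fewer than $\theta$ members. At most $h^2\ell\theta=\eta n$ symbols are exceptional.

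**A walk with many hub visits.** Fix an accepting run for every walk $w_1\cdots w_M$. A *cut* is a time at which the run visits a hub. An index $i$ with $1\le i\le M-\ell$ is *bad* if $w_i$ is exceptional or none of $i,\dots,i+\ell-1$ is a cut.

In the latter case, $w_i$ and $w_{i+\ell}$ are read in the same component. By (1), an index of a uniformly random walk is therefore bad with probability at most
$$\eta+\sum_K\frac{|A_K|}{n}\Bigl(\frac{|A_K|}{n}+\alpha\mu^\ell\Bigr)\le\eta+k\Bigl(\frac Sn+\alpha\mu^\ell\Bigr)\le3\eta.$$

Fix a walk with at most $3\eta M$ bad indices. Each cut lies in at most $\ell$ of the intervals $[i,i+\ell-1]$, so this walk has at least $(M-\ell-3\eta M)/\ell$ cuts. Call a cut $z$ *useful* if $z<M-\ell$ and $z+1$ is not bad. The number of useful cuts is at least
$$\frac M\ell-6\eta M-O(\ell)=\Bigl(1-\frac1{2\ell}\Bigr)\frac M\ell-O(\ell).$$

**Splicing.** For every cut $z$, choose one visit to a hub $x_z$ at that time. If $z$ is useful, then the next cut $z'$ satisfies $z'-z\le\ell$, and $w_{z+1}$ is not exceptional. Hence $L(x_z,x_{z'},z'-z)$ has at least $\theta$ members.

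Any of these can replace $w_{z+1}\cdots w_{z'}$, independently for all useful cuts. The resulting words are accepted, and they are distinct because the replacements preserve lengths. So $r$ accepts at least $\theta^{(1-1/(2\ell))M/\ell-O(\ell)}$ words of length $M$. Letting $M\to\infty$ proves the claim. ∎

### 5.3 A lower bound for many occurrences

When $k$ is large, a state can remember the current symbol. We therefore look for many cuts whose states are nearly determined by a single node of the tree. Together, these states cannot remember the symbols at all the cuts.

Put $\tau=\lceil\log(\alpha n)/\log(1/\mu)\rceil=O(\log n)$. Applying (1) to singletons gives
$$\Pr[W_{i+m}=b\mid W_i=a]\le2/n\qquad\text{for all }m\ge\tau.\tag{2}$$

**Proposition 5.3.** *Let $r$ be a reduced super-approximation of $G_n$ with $N$ nodes. Let $j\ge1$ be an integer, and put $\ell=2^j\tau$ and $\Lambda=1+\log N$. Then*
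$$\log\gamma(r)\ge\log d+\frac1\ell\Bigl(j\log\frac{n}{6d\Lambda\ell^2}-\log N\Bigr).$$

*Proof.* **Choosing the cuts.** Every tree has a node whose removal leaves components of at most half its size. Take such a node of the syntax tree as a root, and recurse in the components. This arranges the nodes in a *centroid tree*, in which every path from the root has at most $\Lambda$ nodes. Every non-empty connected set of syntax nodes has a *top*: its first member to be removed, which is an ancestor of all its members in the centroid tree.

Fix a run. We claim that every interval of times $[u,v]$ with $v-u\ge(2^i-2)\tau$ contains $i$ times, pairwise at least $\tau$ apart, at which the run visits nodes on a single root path of the centroid tree.

This is clear for $i=1$. For $i>1$, let $z$ be a time at which the run visits the top of the nodes visited during $[u,v]$. One of $[u,z-\tau]$ and $[z+\tau,v]$ has length at least $(2^{i-1}-2)\tau$. Induction gives $i-1$ times in that interval. The top is an ancestor of their nodes, so we can add $z$.

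Now let $M=m\ell$, and fix an accepting run for every walk with $M$ symbols. Apply the claim with $i=j$ to each of the $m$ intervals
$$[q\ell+\tau,\ (q+1)\ell-\tau],\qquad0\le q<m.$$
This assigns to every walk $J=mj$ times $z_1<\dots<z_J$ in $[\tau,M-\tau]$, pairwise at least $\tau$ apart, and states $x_1,\dots,x_J$ visited at those times.

There are at most $\ell^J$ possible time vectors. There are at most $N^m(3\Lambda)^J$ possible state vectors: in each interval we choose a root path, and then $j$ times one of the at most $3\Lambda$ states on it.

**Two entropy estimates.** Fix a most frequent time vector, and let $W$ be uniform on the walks that have it. These walks make up at least a fraction $\ell^{-J}$ of all $nd^{M-1}\ge d^M$ walks. Let $X$ be the state vector of $W$.

The times cut $W$ into non-empty factors $U_1,\dots,U_{J+1}$ of fixed lengths. Let $V_i$ be the last symbol of $U_i$, and put $V=(V_1,\dots,V_J)$. Write $H$ for Shannon entropy. The counts above give
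$$H(W\mid X)\ge M\log d-J\log\ell-m\log N-J\log(3\Lambda).\tag{3}$$

For a walk chosen uniformly from all walks, (2) and the Markov property show that the symbols at the fixed times take any given values with probability at most $(2/n)^J$. Restricting to our time vector raises this by a factor of at most $\ell^J$. Hence
$$H(V)\ge J\log\frac{n}{2\ell}.\tag{4}$$

**Splicing.** We define a random word $\widetilde W=\widetilde U_1\cdots\widetilde U_{J+1}$. First draw $(X,V)$ from its joint distribution. Then draw the factors independently:

- for $i\le J$, draw $\widetilde U_i$ from the distribution of $U_i$ given $X$ and $V_i$;
- draw $\widetilde U_{J+1}$ from the distribution of $U_{J+1}$ given $X$.

The factors lead from the initial state through the states of $X$ to the accepting state, so $\widetilde W\in\mathcal L(r)$. Moreover, $\widetilde U_i$ ends in $V_i$, so $V$ can be read off the word $\widetilde W$. This makes the following estimate valid however many runs $\widetilde W$ has:
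$$\begin{aligned}
H(\widetilde W)&=H(V)+H(\widetilde W\mid V)\ \ge\ H(V)+H(\widetilde W\mid X,V)\\
&=H(V)+\sum_{i=1}^JH(U_i\mid X,V_i)+H(U_{J+1}\mid X).
\end{aligned}$$

In the original walk, $V_i$ is one of the $d$ predecessors of the first symbol of $U_{i+1}$. Therefore
$$H(U_i\mid X,U_{i+1},\dots,U_{J+1})\le\log d+H(U_i\mid X,V_i).$$
Summing over $i$ and applying the chain rule from right to left yields
$$H(\widetilde W)\ge H(V)+H(W\mid X)-J\log d.$$

By (3) and (4), the logarithm of the number of words of length $M$ in $\mathcal L(r)$ is thus at least
$$M\log d+m\Bigl(j\log\frac{n}{6d\Lambda\ell^2}-\log N\Bigr).$$
Divide by $M=m\ell$ and let $m\to\infty$. ∎

### 5.4 The whole trade-off

**Theorem 5.4.** *Fix $d\ge2$.*

1. *If $k\to\infty$ and $\log k=o(\log n)$, then*
$$\Gamma_d(n,k)=n^{(1+o(1))\log d/(2\log k)}.$$
2. *Let $n$ be sufficiently large, let $2\le k\le n^{\sqrt{\log n}}$, and put $t=\log k/\log n$. Then*
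$$\Gamma_d(n,k)=d^{\,1+\Theta(1/(2^t-1))}.$$

*Proof.* (1) Proposition 5.1(1) with $j=\lfloor\log_d(k/5)\rfloor$ gives the upper bound. For every fixed $\mu$ between $d^{-1/2}$ and $1$, Proposition 5.2 gives
$$\log\Gamma_d(n,k)\ge(1-o(1))\frac{\log n\,\log(1/\mu)}{\log k}.$$
The lower bound follows because $\mu$ can be arbitrarily close to $d^{-1/2}$.

(2) Write $\Gamma_d(n,k)=d^{1+E}$. The function $1/(2^t-1)$ is $\Theta(1/t)$ when $t$ is bounded above, and $\Theta(2^{-t})$ when $t$ is bounded away from zero.

For the upper bound, the choice of $j$ in part (1) gives $E=O(1/t)$ whenever $k\ge5d$. For smaller $k$, this follows from $\Gamma_d(n,k)\le n$. For $t\ge5$, Proposition 5.1(2) with $i=\lfloor t\rfloor-5$ gives $E=O(2^{-t})$.

For the lower bound, fix any admissible $\mu$. Apply Proposition 5.3 with $j=\lceil t\rceil+5$ and $N\le6n^{t+1}$. Since $t\le\sqrt{\log n}$,
$$j\log(6d\Lambda\ell^2)=2j^2+O(j\log\log n)\le(2+o(1))\log n.$$
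The term in parentheses in that proposition is therefore at least $\log n$ for large $n$. Hence, throughout the range,
$$E\ge\frac{\log n}{2^j\tau\log d}=\Omega(2^{-t}).$$
This settles the case $t\ge1/(2\beta)$.

For $t<1/(2\beta)$, the same bound shows that $E=\Omega(1)$, while Proposition 5.2 shows that $1+E=\Omega(1/t)$. Together, these give $E=\Omega(1/t)$. ∎

Solving part (2) for $t$ gives the cost of approximating the entropy $\log d$ within a factor $1+\epsilon$.

**Corollary 5.5.** *Fix $d\ge2$. For sufficiently large $n$ and $2^{-\sqrt{\log n}/2}\le\epsilon\le1$, the least $k$ with $\Gamma_d(n,k)\le d^{1+\epsilon}$ is $n^{\log(1/\epsilon)\pm O(1)}$.*

The total size of a reduced expression differs from its largest number of occurrences by a factor of at most $6n$. The same estimate therefore holds for the required size.

## 6. Conclusions

We have determined how closely $k$-OREs can super-approximate SOAs of bounded degree in the worst case. With determinism, the achievable growth rate is of order $1+n/\log k$. Without it, the rate is $n^{\Theta(1/\log k)}$ for $2\le k\le n$, and it approaches $d$ at the rate given by Theorem 5.4. The lower bounds hold for every translation algorithm, whatever its running time. They are worst-case statements, and so they are compatible with good performance on automata that come from concise schemas.

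Three questions remain open. First, we have no matching bounds for arbitrary expressions when $k$ lies far above $n^{\sqrt{\log n}}$ but below the point where exact translation becomes possible. Second, Proposition 4.3 weakens as the distance to a final symbol grows, so determinism may cost less for automata with few final symbols. Third, our tight bounds concern the worst automaton of a given degree. For schema inference, it would be useful to know how well the smallest achievable growth rate can be approximated efficiently for a given automaton and a given $k$.
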